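# When Longer Trajectories Do Not Help Least Squares: Nonlinear Identification over Classes of Finite Pseudo-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider well-specified scalar regression from $m$ independent trajectories of length $k$, with sub-Gaussian martingale noise and an $L^4$–$L^2$ moment condition. Over a finite class $\mathscr F$, least squares is known to have squared error of order $\log|\mathscr F|/(mk)$ after a burn-in, as though all samples were independent. We show that $\log|\mathscr F|$ cannot be replaced by the pseudo-dimension. For every $d$ and every large $k$, we construct a class of pseudo-dimension $O(d)$ on which the error is at least of order $d/m$ for all $m\gtrsim d$. The data come from a stationary, strictly stable linear autoregression. After a burn-in, a matching upper bound holds for $m\le e^k$.

The loss is caused by the estimator. Least squares over a net built from held-out trajectories attains order $d/(mk)$ for stationary covariates and $d\log k/(mk)$ in general. At fixed confidence and moment constant these rates are minimax optimal, the second when $k\gtrsim d^2$.

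## Notation

The letters $c,C$ denote universal positive constants that may change between occurrences. We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. A variable $V$ is $\sigma^2$-sub-Gaussian if $\mathbf Ee^{\lambda V}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

The *pseudo-dimension* of a class of real functions is the largest $n$ for which there are points $x_a$ and thresholds $u_a$ such that the class realizes all $2^n$ patterns $(\mathbf 1\{f(x_a)>u_a\})_{a\in[n]}$. It is unchanged by adding a fixed function and is not increased by composing with a nondecreasing map. If it is at most $d$, Sauer's lemma bounds the number of patterns on any $n$ point–threshold pairs by $(n+1)^d$ (Anthony and Bartlett, 1999).

## 1 Introduction

A recurring finding in non-asymptotic system identification is that dependence lengthens the burn-in but leaves the rate intact. The tutorial of Ziemann et al. (2023, Section 7) proves a particularly clean nonlinear version, for independent trajectories and a finite hypothesis class. Finiteness is imposed there mainly to avoid chaining, and the result does extend to classes with small covering numbers in the supremum norm.

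With independent samples, a bound on the pseudo-dimension is enough. Independent trajectories permit symmetrization, and martingale noise gives each fixed hypothesis the tail bound it would have with independent samples. One might therefore expect the pseudo-dimension to suffice here too. We show that it does for a suitable estimator, while least squares can lose a factor equal to the trajectory length.

### 1.1 Problem Formulation

We observe $T=mk$ pairs with real outputs,
$$Y_{i,t}=f^\star(X_{i,t})+V_{i,t},\qquad i\in[m],\ t\in[k],$$
where $f^\star$ belongs to a known class $\mathscr F$. We drop the index $i$ when discussing one trajectory. Set
$$\mathscr F_\star=\mathscr F-f^\star,\qquad \|g\|_{L^2}^2=\frac1k\sum_{t=1}^k\mathbf Eg(X_t)^2 .$$
A least squares estimator (LSE) is any minimizer $\widehat f$ of $\sum_{i,t}(Y_{i,t}-f(X_{i,t}))^2$ over $\mathscr F$. We use four assumptions.

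- **B1.** $\mathscr F$ is countable and has pseudo-dimension at most $d$, where $d\ge1$.
- **B2.** The $m$ trajectories are iid.
- **B3.** For some $\kappa\ge1$, we have $\mathbf Eg(X_t)^4\le\kappa^2(\mathbf Eg(X_t)^2)^2<\infty$ for all $g\in\mathscr F_\star$ and $t\in[k]$.
- **B4.** Given $X_{1:t}$ and $V_{1:t-1}$, the noise $V_t$ is $\sigma^2$-sub-Gaussian.

Countability serves only to avoid questions of measurability. For finite $\mathscr F$ and under B2–B4, Theorem 7.1 of Ziemann et al. (2023) gives, with probability at least $1-\delta$,
$$\|\widehat f-f^\star\|_{L^2}^2\le C\sigma^2\,\frac{\log(2|\mathscr F|/\delta)}{T}\qquad\text{whenever}\quad m\ge C\kappa^2\log(2|\mathscr F|/\delta).\tag{1.1}$$

**Problem 1.1.** *Under B1–B4, does (1.1) hold with $d$ in place of $\log|\mathscr F|$, up to logarithms and after a long enough burn-in? If it does not, what is the rate of the LSE, and what is the best rate of any estimator?*

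### 1.2 Overview

The table lists our bounds on the worst-case squared error. Here $\sigma=1$, both $\kappa$ and $\delta$ are fixed, and $d$ and $k$ exceed universal constants. We assume the burn-in $m\gtrsim d+\log T$.

| | Lower bound | Upper bound |
|---|---|---|
| Least squares, even for stationary covariates | $d/m$ | $d/m+d\log m/T$ |
| Best estimator, stationary covariates | $d/T$ | $d/T$ |
| Best estimator, general covariates | $d\log(k/d)/T$, for $k\ge64d$ | $d\log k/T$ |

When the covariates record past noise, a class of constant pseudo-dimension can memorize a constant fraction of a whole trajectory. Memorizing $d$ trajectories lowers the sum of squares by order $dk$. Least squares will accept in return a systematic error whose square is of order $dk/T=d/m$. This is the idea of Section 2.

Section 3 shows that the class cannot memorize more than $O(d)$ independent trajectories, which yields the upper bound in the first row. Section 4 removes the effect by changing the estimator. Full proofs are in the appendices.

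## 2 A Lower Bound for Least Squares

We use two stationary processes. Each satisfies B4 with $\sigma=1$.

- **Model R.** $Y_t=\frac12Y_{t-1}+V_t$, where the $V_t$ are iid uniform signs. Here $X_t=Y_{t-1}$ and $f^\star(x)=x/2$. The stationary law is uniform on $[-2,2]$.
- **Model G.** $Y_t=V_t$, where the $V_t$ are iid $N(0,1)$. Here $X_t=(Y_{t-1},\dots,Y_{t-k})$ and $f^\star=0$.

**Theorem 2.1.** *There are universal constants $c,k_0>0$ with the following property. Fix $d\ge1$, $k\ge k_0$ and either model. There is a countable class $\mathscr F\ni f^\star$ such that:*

1. *$\mathscr F$ has pseudo-dimension at most $8d$, every $g\in\mathscr F_\star$ is bounded by $1$ in absolute value, and B3 holds with $\kappa^2=2$.*
2. *For each $m\ge1024d$, with probability at least $0.9$, every LSE computed from $m$ independent trajectories of length $k$ satisfies*
$$|\widehat f(x)-f^\star(x)|^2\ge c\,\frac dm=c\,\frac{dk}{T}\qquad\text{for all }x.$$

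*In Model G, part 2 also holds if the data are $T=mk$ consecutive samples of a single trajectory.*

**Burn-in.** The class depends on $d$ and $k$ but not on $m$. The extra factor $k$ therefore persists however many trajectories are collected. This is consistent with (1.1), since even the finite pieces of our class have logarithmic size at least of order $dk$.

**Role of dependence.** On $T$ independent pairs with the same marginal law, the LSE over the same class has error $O(d\log T/T)$. This is the case $k=1$ of Theorem 3.1 below.

**Mixing.** In Model G the LSE is the conditional maximum likelihood estimator, and samples more than $k$ steps apart are independent. The last assertion thus gives a well-specified Gaussian problem in which the effective sample size of the LSE is divided by the mixing time.

### 2.1 The Construction

Let $b_t=\operatorname{sign}V_t$ and $L=\lceil k/2\rceil$, and choose the integer $\ell$ with $2L\le2^\ell<4L$. Call time $s$ a *marker* if
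$$(b_{s-\ell},\dots,b_{s-1})=(+1,-1,\dots,-1).$$
Two occurrences of this pattern cannot overlap.

Attach to time $s$ a *key* $U_s$. In Model R, let $U_s=(Y_{s-\ell-1}+2)/4$. In Model G, let $U_s=2\Phi(|V_{s-1}|)-1$, where $\Phi$ is the standard normal distribution function. In both models $U_s$ is uniform on $[0,1]$ and independent of $(b_u)_{u\ge s-\ell}$.

For $j\ge1$ set
$$\varepsilon_j^2=2^{-j-16},\qquad \pi_j=2^{-2j-40}(dk)^{-2}.$$
Partition $(2^{-j},2^{1-j}]$ into intervals of length $\pi_j$, which we call *cells of level $j$*.

Suppose that $(t-L,t]$ contains a marker, and let $s$ be the last one. The *label* at time $t$ is $(I;b_s,\dots,b_{t-1})$, where $I$ is the cell containing $U_s$. If there is no such marker, there is no label.

The label is a function of $X_t$. In Model R, the state almost surely determines the entire past, because $V_t=\operatorname{sign}Y_t$ and $Y_{t-1}=2(Y_t-V_t)$. We leave the remaining states unlabelled. In Model G it suffices that $L+\ell-1\le k$, which holds for $k\ge k_0$.

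A *path* is a pair $(I,w)$ consisting of a cell and a word $w\in\{\pm1\}^L$. For $0\le a<L$, it passes through the label $(I;w_1,\dots,w_a)$ and prescribes the value $w_{a+1}$ there. Given $d$ paths in distinct cells of level $j$, define
$$g(x)=\begin{cases}\text{the prescribed value},&\text{if one of the paths passes through the label of }x,\\ \varepsilon_j,&\text{otherwise.}\end{cases}$$
Let $\mathscr G_j$ be the finite set of these functions, and take
$$\mathscr F_\star=\{0\}\cup\bigcup_{j\ge1}\mathscr G_j .$$

**Proof outline.** A path has $L$ free signs, but its intersection with any set of labels is determined by the deepest label it meets. This keeps the pseudo-dimension small. When $2^{-j}$ is a large multiple of $d/m$, some member of $\mathscr G_j$ predicts the noise signs on $d$ segments of length $L$. Much higher levels have a smaller systematic error $\varepsilon_j$, but they occur too rarely in the sample to compete. The details are in Appendix A.

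### 2.2 Lipschitz Hypotheses

The functions above are discontinuous. If the system is allowed to be unstable, as it is in (1.1), the same failure occurs with uniformly Lipschitz hypotheses, a scalar state and Gaussian noise.

**Proposition 2.1.** *Let $Y_t=X_{t+1}=4X_t+V_t$ with iid $N(0,1)$ noise. There are universal constants $c,k_0>0$ with the following property. For all $m\ge d\ge1$ and $k\ge k_0$, there exist a law for $X_1$ and a finite class $\mathscr F\ni f^\star$ of $5$-Lipschitz functions, with pseudo-dimension at most $8d$ and $\kappa^2=2$, such that with probability at least $0.9$ every LSE satisfies $\|\widehat f-f^\star\|_{L^2}^2\ge cd/m$.*

### 2.3 Notes

The many-trajectories setting was introduced for linear models by Tu et al. (2022). Ziemann and Tu (2022) prove nonlinear rates free of the mixing time using covering numbers in the supremum norm. Ziemann et al. (2024) use $L^2$ complexities instead, but require the $L^2$ norm to control a sub-Gaussian-type norm on all differences of hypotheses. Theorem 2.1 shows that boundedness, B1 and B3 cannot substitute for these conditions.

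Nagaraj et al. (2020) prove that a loss of the mixing time is unavoidable in misspecified linear regression. Jiang et al. (2026) deal with exceptional trajectories in misspecified autoregressive learning. Our examples are well specified.

The use of a tree to separate ordinary from sequential dimension goes back to Littlestone (1988) and, for martingales, to Rakhlin et al. (2015). Block et al. (2024) give a lower bound for least squares with smoothed adaptive covariates. Defeating maximum likelihood with narrow spikes is a classical device; see Birgé (2006). Model R is, up to an affine change, an example of Andrews (1984). Proposition 2.1 uses the fact that a late state of an explosive system encodes the earlier noise, which is also behind the inconsistency example of Sarkar and Rakhlin (2019).

## 3 A Matching Upper Bound

For the rest of the paper, fix $\delta\in(0,1/2]$. Our upper bounds require the burn-in
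$$m\ge C_0\,\kappa^2\big(d\log(2\kappa)+\log(T/\delta)\big),\tag{3.1}$$
where $C_0$ is a sufficiently large universal constant.

**Theorem 3.1.** *Assume B1–B4 and (3.1). With probability at least $1-\delta$, every LSE satisfies*
$$\|\widehat f-f^\star\|_{L^2}^2\le C\sigma^2\big(d+\log(1/\delta)\big)\Big(\frac1m+\frac{\log m}{T}\Big).$$

For fixed $\delta$ and $m\le e^k$, this matches Theorem 2.1 up to a constant. The proof combines a lower uniform law with a bound on the offset process. We state both for $\sigma=1$, since the general case follows by rescaling.

### 3.1 A Trimmed Lower Uniform Law

Set $\alpha=1/(144\kappa^2)$. For a fixed group of trajectories, let $\widehat P_t$ be the empirical law of their covariates at time $t$. Define
$$\rho_t(h)^2=\int_0^\infty\big(\widehat P_t(h^2>v)-4\alpha\big)_+\,dv,\qquad \rho(h)^2=\frac1k\sum_{t=1}^k\rho_t(h)^2.\tag{3.2}$$
This is the empirical mean square of $h$ after the largest fraction $4\alpha$ of its values has been discarded at each time. In particular, it never exceeds the full empirical mean square. The trimming will matter in Section 4.

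**Lemma 3.1.** *Assume B1–B3 and (3.1), and fix a group of at least $m/2$ trajectories. With probability at least $1-\delta/8$, the following hold for all $g\in\mathscr F_\star$:*

1. *$\rho(g)^2\ge\frac1{16}\min\{\|g\|_{L^2}^2,\,2^T\}-4^{-T}$.*
2. *For all $t\in[k]$ and all $u=2^j$ with integer $|j|\le T$, if $\mathbf P(|g(X_t)|>u)\le\alpha$ then $\widehat P_t(|g|>u)\le3\alpha/2$.*

### 3.2 The Offset Process

Define
$$\Psi(g)=\sum_{i,t}\big(4V_{i,t}\,g(X_{i,t})-g(X_{i,t})^2\big).$$

**Lemma 3.2.** *Assume B1, B2, B4 with $\sigma=1$, and (3.1). With probability at least $1-\delta/2$,*
$$\sup_{g\in\mathscr F_\star}\Psi(g)\le C\big(d+\log(1/\delta)\big)(k+\log m).$$

The proof constructs a list of $T^{O(d)}$ functions that is independent of the data. After rounding, every hypothesis agrees with a member of the list on all but $O(d+\log(1/\delta))$ trajectories. The list is handled as a finite class, and each exceptional trajectory contributes order $k$.

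*Proof of Theorem 3.1.* Take $\sigma=1$ and let $\widehat g=\widehat f-f^\star$. Comparing the losses of $\widehat f$ and $f^\star$ gives $\sum\widehat g^2\le2\sum V\widehat g$, and hence $\sum\widehat g^2\le\Psi(\widehat g)$. By Lemma 3.1, applied to all $m$ trajectories,
$$\tfrac1{16}\min\{\|\widehat g\|_{L^2}^2,2^T\}\le\Psi(\widehat g)/T+4^{-T}.$$
Insert Lemma 3.2. Under (3.1) the right side is below $2^T/16$, so the minimum equals $\|\widehat g\|_{L^2}^2$. ∎

### 3.3 Notes

The offset inequality is due to Liang et al. (2015), and the use of one-sided laws follows Mendelson (2014). The list in Lemma 3.2 comes from a ghost sample much larger than the real one, a device used by Devroye (1982). Here the ghost sample consists of whole trajectories.

## 4 Recovering the Independent-Sample Rate

Assume that $m$ is even. The following estimator uses $\sigma,\kappa,d$ and $\delta$, but needs no knowledge of the covariate law.

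1. Compute $\rho$ from the first $m/2$ trajectories, and set $\eta^2=\sigma^2d\delta/T$.
2. Go through an enumeration of $\mathscr F$. Keep $f$ if $\rho(f-f')>\eta$ for every $f'$ kept earlier. Call the resulting net $\mathcal N$.
3. Let $\widetilde f$ be an LSE over $\mathcal N$, computed from the last $m/2$ trajectories.

To measure nonstationarity, let $\nu\ge1$ be the smallest constant such that
$$\mathbf Eg(X_t)^2\le\nu\|g\|_{L^2}^2\qquad\text{for all }g\in\mathscr F_\star,\ t\in[k].$$
We always have $\nu\le k$, and $\nu=1$ if the $X_t$ have a common law.

**Theorem 4.1.** *Assume B1–B4 and (3.1), with $m$ even. With probability at least $1-\delta$, the minimizer in step 3 exists and*
$$\|\widetilde f-f^\star\|_{L^2}^2\le C\sigma^2\,\frac{d\log(2\kappa\nu/\delta)}{T}.$$

**Comparison with least squares.** Both models of Theorem 2.1 have $\nu=1$. Given independent trajectories from either model, and for every $m$ past the burn-in, the error of $\widetilde f$ is smaller than that of the LSE by a factor of at least $ck$ with constant probability.

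**Role of trimming.** Two hypotheses that differ only on a few memorized trajectories are at $\rho$-distance zero, so at most one of them enters the net. This keeps the local size of the net free of $m$. The net is also independent of the noise in the second half of the data, so a union bound over its elements is enough.

**Limitations.** We make no claim of computational efficiency, and we have not optimized the dependence on $\delta$.

Both the factor $d$ and, in the nonstationary case, the logarithm are necessary.

**Proposition 4.1.** *Let $d\ge12$ and $\sigma>0$. In each case below there are a covariate law and a finite class satisfying B1–B4 for every choice of $f^\star$, with the following property. For any estimator there is an $f^\star$ under which, with probability at least $1/4$, its squared $L^2$ error is at least:*

1. *$c\sigma^2d/T$, for any $m$ and $k$, with $\kappa^2=3$ and $\nu=1$;*
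2. *$c\sigma^2d\log(k/d)/T$, for any $m$ and any $k\ge64d$, with $\kappa=1$.*

### 4.1 Notes

Estimation over a net with a local entropy bound goes back to Le Cam (1973). For independent samples, building the net from part of the data appears in Buescher and Kumar (1996) and Rakhlin et al. (2017). Robust estimates of distances are a component of the tournaments of Lugosi and Mendelson (2020). Theorem 4.1 combines these ideas and allows arbitrary dependence of the covariates within a trajectory. Proposition 4.1 restates the classical bounds for linear regression and sparse normal means in our setting.

## A Proofs of the Lower Bounds for Least Squares

Throughout this appendix, let
$$S=\sum_{i,t}V_{i,t},\qquad \Gamma(g)=\sum_{i,t}\big(2V_{i,t}\,g(X_{i,t})-g(X_{i,t})^2\big).$$
The function $f^\star+g$ is an LSE exactly when $g$ maximizes $\Gamma$ over $\mathscr F_\star$. We use $\mathbf ES^2=T$ and the elementary bounds
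$$-2T\varepsilon^2-S^2/T\le2\varepsilon S-T\varepsilon^2\le S^2/T.\tag{A.1}$$

### A.1 Proof of Theorem 2.1

**Step 1: pseudo-dimension.** Fix $n=8d$ points $x_a$ and thresholds $u_a$. Each $g\in\mathscr F_\star$ has a background value $\varepsilon\in[0,1)$ and at most $d$ paths. The vector $(\mathbf 1\{\varepsilon>u_a\})_a$ takes at most $n+1$ values. Fix one of them, and set $z_a=-1$ if $\varepsilon>u_a$ and $z_a=+1$ otherwise.

Call $a$ *flipped* if $\mathbf 1\{g(x_a)>u_a\}\ne\mathbf 1\{\varepsilon>u_a\}$. This requires that $u_a\in[-1,1)$ and that $x_a$ has a label $(I_a;v_a)$. Such an index is flipped exactly when some path has cell $I_a$ and a word beginning with $(v_a,z_a)$.

The indices flipped by one path are therefore determined by the one among them with the longest word. Hence there are at most $\sum_{i\le d}\binom ni\le(8e)^d$ sets of flipped indices. The total number of patterns is at most $(8d+1)(8e)^d\le(72e)^d<2^{8d}$.

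**Step 2: moments.** For a measurable set $J\subset[0,1]$, a union bound over the position of the marker gives
$$\mathbf P(\text{time }t\text{ has a label whose key lies in }J)\le L2^{-\ell}|J|\le|J|.\tag{A.2}$$
Thus $g\in\mathscr G_j$ differs from $\varepsilon_j$ with probability at most $d\pi_j\le\varepsilon_j^4$. Since $\varepsilon_j\le|g|\le1$ everywhere, we have $\mathbf Eg^2\ge\varepsilon_j^2$ and $\mathbf Eg^4\le2\varepsilon_j^4$. This proves part 1.

An LSE exists because only finitely many levels occur in the sample. Functions of the other levels are constant on the sample, and these constants converge to $0\in\mathscr F_\star$.

**Step 3: finding $d$ segments.** Choose $j\ge1$ such that
$$2^9d\le m2^{-j}<2^{10}d .$$
Call a trajectory *good* if some $s\in[L]$ is a marker, there is no marker in $(s,s+L)$, and $U_s$ has level $j$. The segment $s,\dots,s+L-1$ then lies in $[k]$.

These events are disjoint for different $s$. Given a marker at $s$, any later time is a marker with probability either $0$ or $2^{-\ell}$. Since $L2^{-\ell}\in(1/4,1/2]$,
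$$\mathbf P(\text{good})\ge L2^{-\ell}(1-L2^{-\ell})\,2^{-j}\ge\tfrac3{16}\,2^{-j}.$$
The expected number of good trajectories with odd index is thus at least $48d$. By the Chernoff bound, at least $d$ are good except with probability $e^{-6}$. Select the first $d$, and let $\mathcal I$ be the set of $dL$ sample indices in their segments.

Next, any two keys attached to different times or trajectories are within $\pi_j$ of each other with probability at most $4\pi_j$. This is clear when they are independent. Within a trajectory of Model R and for $s<s'$, it follows from $U_{s'}=2^{s-s'}U_s+Z$, where $Z$ is independent of $U_s$.

At most $2T$ keys can influence the observed labels. Hence no two of them share a cell of level $j$, except with probability $8T^2\pi_j\le2^{-17}$.

On these events, the cells and signs of the selected segments define a function $g\in\mathscr G_j$. It equals $\operatorname{sign}V_{i,t}$ on $\mathcal I$ and equals $\varepsilon_j$ at every other sample.

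**Step 4: the gain of $g$.** Since $\varepsilon_j\le1/16$, (A.1) gives
$$\Gamma(g)=2\varepsilon_jS-T\varepsilon_j^2+\sum_{\mathcal I}\big(2|V|-2\varepsilon_jV-1+\varepsilon_j^2\big)\ge\sum_{\mathcal I}\Big(\frac{15}8|V|-1\Big)-2T\varepsilon_j^2-\frac{S^2}T .$$
In Model R, $|V|=1$. In Model G, the event that a trajectory is good with start $s$ depends only on the signs and on $|V_{s-1}|$. Given the selection, the magnitudes on $\mathcal I$ are therefore iid with mean $\sqrt{2/\pi}>3/4$.

For $k_0$ large, Chebyshev's inequality shows that, except with probability $0.05$, their average is at least $3/4$ and $S^2/T\le dk/64$. Also $T\varepsilon_j^2\le dk/64$ and $L\ge k/2$. Therefore
$$\Gamma(g)\ge\frac{13}{64}dk-\frac2{64}dk-\frac1{64}dk=\frac{10}{64}dk .$$

**Step 5: excluding small errors.** Let $g'$ be zero or a member of $\mathscr G_{j'}$ with $j'>j+22$. The same expansion gives
$$\Gamma(g')\le S^2/T+3\sum_{i,t}|V_{i,t}|\,\mathbf 1\{X_{i,t}\text{ has a label of level}>j+22\}.$$
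The right side does not depend on $g'$. By (A.2) and the independence of $V_t$ from $X_t$, its second term has mean at most $3T2^{-j-22}\le3\cdot2^{-12}dk$. By Markov's inequality, this term is at most $dk/8$ except with probability $0.01$. Then $\Gamma(g')\le9dk/64<\Gamma(g)$.

The failure probabilities sum to less than $0.1$. On the remaining event, every maximizer belongs to some $\mathscr G_{j'}$ with $j'\le j+22$. Its square is everywhere at least $\varepsilon_{j+22}^2\ge2^{-29}d/m$.

For a single trajectory of Model G, cut the data into $m$ blocks of length $k$. The odd blocks are independent, and keys at distinct times are independent. The remaining steps use only stationarity and the fact that each noise variable is independent of the past, so the proof applies unchanged. ∎

### A.2 Proof of Proposition 2.1

Let $\phi(z)=z(1-|z|)_+$ and $\varepsilon^2=c_1d/m$, where $c_1$ is a small universal constant. For a large $R>2$, let $X_1$ be uniform on $[3R/2,5R/2]$. Put
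$$h_\theta(x)=\sum_{t=1}^k\phi(4^{t-1}\theta-x),\qquad\theta\in[R,3R].$$
Let $\mathscr F_\star$ consist of $0$ and all functions $\varepsilon+\sum_{a=1}^dh_{\theta_a}$, where the $\theta_a$ lie on a fine finite grid and are pairwise more than $2$ apart. The $dk$ bumps of such a function have disjoint supports, so every member of $\mathscr F$ is $5$-Lipschitz.

**Moments.** The density of $X_t$ is at most $1/R$. A nonzero $g\in\mathscr F_\star$ therefore differs from $\varepsilon$ at $X_t$ with probability at most $2dk/R$. For large $R$, B3 holds with $\kappa^2=2$, and $\|g\|_{L^2}^2\ge\varepsilon^2/2$.

**Pseudo-dimension.** For a given $x$, only one index $t$ can contribute to $h_\theta(x)$ as $\theta$ varies. Hence, for any threshold $u$, the set of $\theta$ with $\mathbf 1\{\varepsilon+h_\theta(x)>u\}\ne\mathbf 1\{\varepsilon>u\}$ is an interval.

A pattern on $n$ point–threshold pairs is determined by which of their $n$ intervals contain some $\theta_a$. One parameter can produce at most $2n$ nonempty membership patterns. For $n=8d$, the total number of patterns is thus at most $1+\sum_{i\le d}\binom{16d}{i}\le1+(16e)^d<2^{8d}$.

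**Gain.** It remains to show that $g=0$ does not maximize $\Gamma$. Set $\theta_i=4^{-k}X_{i,k+1}$. Then
$$4^{t-1}\theta_i-X_{i,t}=\xi_{i,t},\qquad\text{where}\quad \xi_{i,t}=\sum_{j=t}^k4^{t-1-j}V_{i,j}.$$
The law of $\xi$ does not depend on $R$. As $R\to\infty$, with probability tending to one, the $\theta_i$ lie in $[R,3R]$, are pairwise more than $3$ apart, and satisfy $|4^{t'-1}\theta_{i'}-X_{i,t}|>2$ whenever $(i',t')\ne(i,t)$.

On this event, take $g=\varepsilon+\sum_{i\le d}h_{\theta_i}$. Since $|\phi|\le1/4$, (A.1) gives
$$\Gamma(g)\ge W-\varepsilon dk/2-2c_1dk-S^2/T,\qquad W=\sum_{i\le d}\sum_{t\le k}\big(2V_{i,t}\phi(\xi_{i,t})-\phi(\xi_{i,t})^2\big).$$
The variance of $\xi_t$ lies in $[1/16,1/15]$, and $\mathbf E[V_t\mid\xi_t]=\beta_t\xi_t$ with $\beta_t\ge15/4$. As $\phi(z)^2\le z\phi(z)$, each summand of $W$ has mean at least $6\,\mathbf E[\xi_t\phi(\xi_t)]\ge c_0$, for a universal $c_0>0$.

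The linear map $V\mapsto\xi$ has norm at most $1/3$, and $\phi$ is $1$-Lipschitz. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}W\le\mathbf E\|\nabla W\|_2^2\le Cdk$.

Recall that $\varepsilon\le\sqrt{c_1}$. Choosing $c_1$ small, then $k_0$ large, and then $R$ large gives $\Gamma(g)\ge c_0dk/4$ with probability at least $0.95$. If the grid is fine enough, rounding the $\theta_i$ to it leaves $\Gamma(g)>0=\Gamma(0)$ with probability at least $0.9$. ∎

## B Proofs for Section 3

In this appendix and the next we take $\sigma=1$. Condition (3.1) implies that $T$ exceeds a large constant, and that $\kappa^2$, $d$ and $\log(T/\delta)$ are at most a small multiple of $T$. We use these facts without comment.

For a fixed function $h$ and $0\le\lambda\le1/8$, B4 gives
$$\mathbf E\big[e^{\lambda(4V_th(X_t)-h(X_t)^2)}\,\big|\,X_{1:t},V_{1:t-1}\big]\le1,\qquad \mathbf E\big[e^{V_t^2/4}\,\big|\,X_{1:t},V_{1:t-1}\big]\le\sqrt2.\tag{B.1}$$
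The second bound follows by writing $e^{v^2/4}=\mathbf Ee^{vZ/\sqrt2}$ with $Z\sim N(0,1)$.

### B.1 Proof of Lemma 3.1

We use the relative Vapnik–Chervonenkis inequality in the following form (Li et al., 2001). Let a countable class of sets have VC dimension at most $D$, let $\alpha,\delta'\in(0,1/2)$, and draw $n\ge C\alpha^{-1}(D\log(1/\alpha)+\log(1/\delta'))$ iid points from $P$. With probability at least $1-\delta'$, every set $A$ in the class satisfies
$$|\widehat P(A)-P(A)|\le\tfrac12\max\{P(A),\alpha\}.\tag{B.2}$$

For fixed $u>0$, the sets $\{|g|>u\}$ are unions of sets from two classes of VC dimension at most $d$. They therefore form a class of VC dimension at most $Cd$. Apply (B.2) to each $t\in[k]$ and each $u=2^j$ with $|j|\le T$. By (3.1) and a union bound, all these inequalities hold with probability at least $1-\delta/8$. Part 2 follows at once.

For part 1, fix $g$ and $t$. Write $s^2=\mathbf Eg(X_t)^2$ and $p(w)=\mathbf P(g(X_t)^2>w)$. For $v\in[4^{-T},4^T]$, choose one of our thresholds with $v\le u^2<4v$. Then (B.2) gives $\widehat P_t(g^2>v)\ge\frac12(p(4v)-\alpha)$. Since $9\alpha=1/(16\kappa^2)$, integration yields
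$$\rho_t(g)^2\ge\frac18\int_0^{4^{T+1}}\Big(p(w)-\frac1{16\kappa^2}\Big)_+dw-4^{-T}.$$
By B3, $p(w)\le\kappa^2s^4/w^2$. The integrand therefore vanishes for $w>4\kappa^2s^2$, and its integral over $[0,\infty)$ is at least
$$s^2-\int_0^\infty\min\Big\{\frac{\kappa^2s^4}{w^2},\frac1{16\kappa^2}\Big\}dw=\frac{s^2}2 .$$
If $\kappa s\le2^T$, we conclude that $\rho_t(g)^2\ge s^2/16-4^{-T}$.

If $\kappa s>2^T$, the Paley–Zygmund inequality gives $p(w)\ge1/(4\kappa^2)$ for $w\le4^T/(2\kappa^2)$. Hence
$$\rho_t(g)^2\ge\frac{3\cdot4^T}{256\kappa^4}-4^{-T}\ge k2^T .$$
Averaging over $t$ proves part 1, whether or not this second case occurs. ∎

### B.2 Proof of Lemma 3.2

**Step 1: rounding.** Except with probability $2Te^{-T^2/8}\le\delta/8$, all $|V_{i,t}|$ are at most $T/2$. Obtain $\bar g$ from $g$ by clipping to $[-T,T]$ and then rounding towards zero to a multiple of $T^{-2}$.

The concave function $y\mapsto4Vy-y^2$ is maximized at $2V\in[-T,T]$, so clipping does not decrease it. Rounding decreases it by at most $4|V|T^{-2}$. Thus $\Psi(g)\le\Psi(\bar g)+2$.

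The class $\mathscr H=\{\bar g:g\in\mathscr F_\star\}$ has pseudo-dimension at most $d$. The restriction of one of its members to $T^2$ points is determined by $2T^5$ threshold comparisons. By Sauer's lemma, there are at most $(2T^5+1)^d\le T^{6d}$ such restrictions.

**Step 2: a list independent of the data.** Draw $mT-m$ independent ghost trajectories. Together with the real ones, they contain $T^2$ covariates. Form a list $\mathscr H_0$ with one representative of each restriction of $\mathscr H$ to the ghost covariates. Then $|\mathscr H_0|\le T^{6d}$.

Set $N=12d+\lceil\log(8/\delta)\rceil$. For $h,h'\in\mathscr H$, consider the set of trajectories, real or ghost, on which they differ somewhere. There are at most $T^{12d}$ such sets.

By exchangeability, we may first draw all $mT$ trajectories and then choose the $m$ real ones uniformly at random. A fixed set of at least $N$ trajectories is entirely real with probability at most $T^{-N}$. So, except with probability $T^{12d-N}\le\delta/8$, every $\bar g$ agrees with its representative $h\in\mathscr H_0$ outside a set $I$ of at most $N$ real trajectories. Since $4Vy-y^2\le4V^2$,
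$$\Psi(\bar g)\le Z_{h,I}:=\sum_{i\notin I}\sum_t\big(4V_{i,t}h(X_{i,t})-h(X_{i,t})^2\big)+4\sum_{i\in I}\sum_tV_{i,t}^2 .$$

**Step 3: a union bound.** Condition on the ghost trajectories. For fixed $h$ and $I$, (B.1) and B2 give $\mathbf Ee^{Z_{h,I}/16}\le2^{Nk/2}$. There are at most $T^{6d}(m+1)^N$ pairs $(h,I)$. Except with probability $\delta/8$, all of them satisfy
$$Z_{h,I}\le16\big(Nk+6d\log T+N\log(m+1)+\log(8/\delta)\big).$$
The lemma follows because $\log T\le k+\log m$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Condition on the first half of the data, and assume that it satisfies the conclusions of Lemma 3.1. Write $\mathcal N_\star=\mathcal N-f^\star$, and note that $4^{-T}\le\eta^2\le1$.

**Step 1: approximation.** By construction, some $g_0\in\mathcal N_\star$ has $\rho(g_0)\le\eta$. Part 1 of Lemma 3.1 gives $\|g_0\|_{L^2}^2\le32\eta^2$.

**Step 2: local size of the net.** We claim that, for $\eta\le R\le2T$,
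$$\big|\{g\in\mathcal N_\star:\|g\|_{L^2}\le R\}\big|\le\big(C\kappa\sqrt\nu\,R/\eta\big)^{2d}.\tag{C.1}$$
Choose a power of two $B$ between $12\kappa\sqrt\nu R$ and $24\kappa\sqrt\nu R$. It lies in $[2^{-T},2^T]$. For each $g$ counted in (C.1) and each $t$, we have $\mathbf P(|g(X_t)|>B)\le\nu R^2/B^2\le\alpha$. Part 2 of Lemma 3.1 then gives $\widehat P_t(|g|>B)\le3\alpha/2$.

Let $g^B$ denote $g$ clipped to $[-B,B]$. For two distinct functions $g,h$ counted in (C.1), and for all $v$,
$$\widehat P_t\big((g-h)^2>v\big)-4\alpha\le\widehat P_t\big((g^B-h^B)^2>v\big).$$
Take positive parts, integrate over $v$ and average over $t$. With $\mu=k^{-1}\sum_t\widehat P_t$, we obtain
$$\eta^2<\rho(g-h)^2\le\int(g^B-h^B)^2\,d\mu\le2B\int|g^B-h^B|\,d\mu.$$
Haussler (1995) proved that, for any probability measure $\mu$, an $\epsilon$-separated set in $L^1(\mu)$ of $[0,1]$-valued functions with pseudo-dimension at most $d$ has at most $e(d+1)(2e/\epsilon)^d$ members. Applying this to the functions $(g^B+B)/(2B)$ with $\epsilon=\eta^2/(4B^2)$ proves (C.1).

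**Step 3: the loss of $g_0$.** From now on all sums, including the one defining $\Psi$, run over the $T/2$ samples of the second half. Let $Q(g)=\sum g^2$, and let $\Lambda(g)=\sum(g^2-2Vg)$ be the excess sum of squares. Then
$$\Lambda(g)=\tfrac12Q(g)-\tfrac12\Psi(g)=\tfrac32Q(g)+\tfrac12\Psi(-g).$$
For a fixed function $h$, (B.1) gives $\mathbf P(\Psi(h)>8x)\le e^{-x}$. Step 1 gives $\mathbf EQ(g_0)\le16d\delta$, so $Q(g_0)\le128d$ except with probability $\delta/8$.

Put $D=d\log(2\kappa\nu/\delta)$. Except with probability $\delta/4$,
$$\Lambda(g_0)\le192d+4\log(8/\delta)\le\min\{200D,\,T\}.\tag{C.2}$$

**Step 4: excluding the rest of the net.** Except with probability $\delta/8$, Lemma 3.1 also holds for the second half. Let $r^2=C_1D/T$, where $C_1$ is a large universal constant. For integers $j\ge0$ with $2^jr\le T$, define
$$\mathcal N_j=\{g\in\mathcal N_\star:2^jr\le\|g\|_{L^2}<2^{j+1}r\}.$$
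Part 1 of Lemma 3.1 gives $Q(g)\ge4^jC_1D/64$ for $g\in\mathcal N_j$.

Since $r^2/\eta^2=C_1\log(2\kappa\nu/\delta)/\delta$, the bound (C.1) gives $\log|\mathcal N_j|\le C_2D(1+j+\log C_1)$, where $C_2$ does not depend on $C_1$. For $C_1$ large enough,
$$\mathbf P\Big(\max_{g\in\mathcal N_j}\Psi(g)>\frac{4^jC_1D}{128}\Big)\le\exp\Big(C_2D(1+j+\log C_1)-\frac{4^jC_1D}{1024}\Big)\le\frac{2^{-j}\delta}{16}.$$
Summing over $j$ shows that, except with probability $\delta/8$, every member of every $\mathcal N_j$ has $\Lambda(g)\ge C_1D/256>200D$.

It remains to treat functions with $\|g\|_{L^2}\ge T$. By (B.1), $\sum V^2\le2T$ except with probability $\delta/8$, and then $\Psi(g)\le8T$ for all $g$. Lemma 3.1 gives $Q(g)\ge T^3/64$ for these functions, so $\Lambda(g)>T$.

The failure probabilities, including that of the first half, sum to less than $\delta$. On the remaining event, (C.2) shows that every $g\in\mathcal N_\star$ with $\|g\|_{L^2}\ge\min\{r,T\}$ has a larger loss than $g_0$. By (C.1), only finitely many elements remain. A minimizer therefore exists, and its norm is less than $r$. ∎

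### C.2 Proof of Proposition 4.1

Take iid $N(0,\sigma^2)$ noise that is independent of the covariates. Suppose that $\mathscr F$ has $M\ge4$ members whose pairwise squared $L^2$ distances lie in $[\Delta/4,\Delta]$, where $\Delta=\sigma^2\log M/(2T)$. The pairwise Kullback–Leibler divergences are then at most $T\Delta/(2\sigma^2)=\frac14\log M$. By Fano's inequality, any estimator has, under some $f^\star$, squared error at least $\Delta/16$ with probability at least
$$1-\frac14-\frac{\log2}{\log M}\ge\frac14 .$$

For part 1, let the covariates be iid $N(0,I_d)$. The Gilbert–Varshamov argument gives $M\ge e^{d/8}\ge4$ vectors $\omega\in\{\pm1\}^d$ at pairwise Hamming distance at least $d/4$. Take $f_\omega(x)=a\langle\omega,x\rangle$ with $4a^2d=\Delta$. This class has pseudo-dimension at most $d$, with $\kappa^2=3$ and $\nu=1$.

For part 2, let $X_t=t$, and choose $d$ disjoint groups of $q=\lfloor k/d\rfloor\ge64$ times. A word $\omega\in[q]^d$ selects one time from each group. Let $f_\omega$ equal $a$ at the selected times and $0$ elsewhere, with $2a^2d/k=\Delta$.

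A Hamming ball of radius $d/2$ contains at most $2^dq^{d/2}$ words. We can therefore choose $M\ge(q/4)^{d/2}\ge q^{d/3}$ words at pairwise distance at least $d/2$. Each $f_\omega$ is supported on $d$ points and takes only the values $0$ and $a$, so the pseudo-dimension is at most $d$. The covariates are deterministic, so $\kappa=1$. ∎
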